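# Integrative analysis of two-group censored data without proportional hazards: minimax heterogeneity testing and a logarithmic limit to pooling

Claude

*Autonomous unpublished manuscript*

**Abstract** Integrative analysis of survival data usually gives each source its own baseline hazard and assumes proportional hazards. We ask what pooling achieves when the second assumption is dropped. Each of $K$ sources has two groups of $n$ subjects, an arbitrary continuous baseline, and its own group-dependent independent censoring. The group effect is the curve that maps one cumulative hazard to the other. We assume that the hazard ratio is bounded, that the curve has smoothness $\alpha\ge1$, and that follow-up extends beyond a fixed interior window on which $L^2$ distances are measured. For $2\le K\le\exp(n/\log^2n)$, we prove that the minimax error for estimating a common curve is of order $(nK)^{-1/2}+(n\log K)^{-\alpha/2}$. In the same range, the smallest detectable heterogeneity among sources is of order $n^{-1/2}K^{-1/4}+(n\log K)^{-\alpha/2}$. Thus, if only boundedness of the hazard ratio is assumed, $K$ sources are worth $\log K$ sources in both problems. The lower bounds hold even when raw data are shared and each baseline is known up to one number. The upper bounds are attained in one round, with $O(\sqrt{n\log K})$ summary statistics per source. In contrast, sources whose hazard ratios differ by constant factors can be detected at the Cox-model rate $n^{-1/2}K^{-1/4}$ for $K\le e^{cn}$, whatever the common shape.

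**Keywords** Heterogeneity test · Integrative analysis · Minimax rate · Non-proportional hazards · Summary statistics

**Mathematics Subject Classification** 62N01 · 62N03 · 62G20

## 1 Introduction

Survival studies of the same question are often run at several sources, each too small to be conclusive. The sources differ in baseline risk and in follow-up, and they may be unable to release individual records. The usual response is a Cox model with source-specific baselines, fitted from summary statistics. Building on Cai et al. (2022), Ye et al. (2024) developed such a method for high-dimensional covariates, which also separates homogeneous from heterogeneous effects. Other distributed methods for the Cox model include those of Bayle et al. (2023) and Hung and Yu (2025).

These methods rely on proportional hazards, which lets the partial likelihood remove the baselines exactly. When proportionality fails, the Cox estimator converges to a weighted average of the time-varying effect, with weights that depend on censoring (Struthers and Kalbfleisch 1986; Xu and O'Quigley 2000). Two sources with the same effect and different follow-up can then look heterogeneous. Large differences in follow-up are realistic: the three cohorts of Ye et al. (2024) have censoring rates of 58%, 30% and 89%. Those authors examine misspecification by simulation. They close by proposing two problems: an extension to other survival models, and a test of heterogeneity among whole sources, to be applied before pooling.

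Both problems lead to a more basic question. Without the Cox model, how well can one check that sources share an effect, and how much is gained by pooling them if they do? For two groups there is a natural description of the effect that does not involve the baseline, namely the curve $\phi$ with $\Lambda_1=\phi(\Lambda_0)$, where $\Lambda_0$ and $\Lambda_1$ are the cumulative hazards. It is the ROC curve on the cumulative hazard scale, and it is linear under proportional hazards. This curve and its relatives have been studied for a single source (Gill and Schumacher 1987; Dabrowska et al. 1989; Hsieh and Turnbull 1996). We are not aware of a minimax theory for several sources with unrelated baselines.

The difficulty is that a source knows its position $\Lambda_0(t)$ on the curve only to within about $n^{-1/2}$. Three lines of work deal with related difficulties.

- Higher-order corrections in panel models remove the bias caused by unit-specific parameters. For parametric likelihoods and regular targets the remaining bias can be exponentially small (Dhaene and Weidner 2023; Beyhum et al. 2026).
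- Deconvolution with Gaussian errors has logarithmic rates (Carroll and Hall 1988; Fan 1991). The rate $(n\log K)^{-1/2}$ also arises in learning the distribution of $K$ binomial probabilities (Vinayak et al. 2019).
- Models of randomly shifted curves can have polynomial rates, and there nonlinear features of the signal can be used in place of an alignment (Bigot and Gadat 2010; Bandeira et al. 2020).

None of these settles the survival problem. The nuisance is a function, the law of the positional error depends on unknown censoring, and the data depend nonlinearly on $\phi$.

In this article we determine the minimax rates for two groups. We assume a bounded hazard ratio, smoothness $\alpha\ge1$ and sufficient follow-up, as stated in (A1) and (A2) below. There are three findings.

First, pooling has a logarithmic limit. For $2\le K\le\exp(n/\log^2n)$, both the estimation error and the detection boundary equal their Cox-model rates plus $(n\log K)^{-\alpha/2}$. For $\alpha=1$ both are of order $(n\log K)^{-1/2}$. Halving the error by adding sources then requires, in terms of these rates, going from $K$ sources to $K^4$.

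Second, summary statistics lose nothing in rate. A complex-valued product-limit statistic removes the positional error without any model for censoring, and one round of communication is enough.

Third, the limit concerns the shape of the effect. Deviations that multiply the hazard ratio by source-specific constants, the type modeled by Ye et al. (2024), remain detectable at the Cox-model rate for $K\le e^{cn}$. The test that detects them is valid when the common effect is not proportional.

## 2 Methods

### 2.1 Integrative analysis

There are $K\ge2$ independent sources. Each contains two independent groups $z=0,1$ of $n\ge4$ subjects. Within a group, the pairs of event and censoring times $(\widetilde T,C)$ are independent and identically distributed, and $\widetilde T$ is independent of $C$. We observe $T=\widetilde T\wedge C$ and $\Delta=I(\widetilde T\le C)$. The censoring law may depend on both the source and the group.

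The cumulative hazards in source $k$ are continuous and satisfy
$$
\Lambda_1^{(k)}(t)=\phi^{(k)}\big(\Lambda_0^{(k)}(t)\big). \tag{1}
$$
We call $\phi^{(k)}$ the *effect curve*. Its derivative $r^{(k)}$ is the hazard ratio, expressed as a function of the cumulative hazard of the reference group.

Fix constants $0<a<b<\ell$, $L\ge2$ and $\alpha\ge1$. We make two assumptions.

**(A1)** On $[0,\ell]$, $\phi^{(k)}(x)=\int_0^xr^{(k)}(y)\,dy$ with $1/L\le r^{(k)}\le L$. If $\alpha>1$, the Hölder norm of $r^{(k)}$ of order $\alpha-1$ on $[0,\ell]$ is at most $L$.

**(A2)** There is an unknown time $t_k$ with $\Lambda_0^{(k)}(t_k)=\ell$ and $P(C\ge t_k)\ge1/L$ in both groups of source $k$.

The Hölder norm of order $\gamma$ is the largest of the suprema of the derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ and the Hölder constant, with exponent $\gamma-\lceil\gamma\rceil+1$, of the last of them. For $\alpha=1$, (A1) only bounds the hazard ratio.

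Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2[a,b]$. The average curve and the level of heterogeneity are
$$
\phi^{\rm av}=\frac1K\sum_{k=1}^K\phi^{(k)},\qquad D^2=\frac1K\sum_{k=1}^K\|\phi^{(k)}-\phi^{\rm av}\|^2 .
$$
The sources are *homogeneous* if their curves agree on $[0,\ell]$. They have *proportional deviations* if their curves are constant multiples of one another on $[0,\ell]$.

**Remark 2.1** The Cox model is $\phi(x)=e^\beta x$. A transformation model $\Lambda_z=G(e^{\beta z}A_k)$ gives $\phi(x)=G(e^\beta G^{-1}(x))$, and here $G$ need not be known. Delayed effects and crossing hazards are also allowed. Proportional deviations mean that $\log r^{(k)}(x)=\mu(x)+\alpha^{(k)}$. This is the decomposition of Ye et al. (2024), with the common effect $\mu$ allowed to be a function.

### 2.2 Computational algorithm

Put $\bar n=\lfloor n/4\rfloor$ and $\kappa=e^{-L\ell}/(2L)$. Define
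$$
\omega_j=\frac{(j-1/2)\pi}{\ell},\qquad e_j(x)=\frac{2\sin(\omega_jx)}{\ell\,\omega_j},\qquad R=\sqrt{n\min(n,\log K)},\qquad \Omega=\sqrt{c_0}\,R,
$$
where $c_0$ is a small constant.

Consider a subsample with $\bar n$ subjects from each group. Let $N_z(t)$ count its observed events and $Y_z(t)$ its subjects at risk. Put $J_z=I(Y_z\ge\kappa\bar n)$, and let $\widehat\Lambda_z=\int J_z\,dN_z/Y_z$ be the stopped Nelson–Aalen estimator.

**Step 1 (at each source).** Form four disjoint subsamples and arrange them in two pairs. In each pair, use one subsample as a pilot. Let $\hat t$ be the first time at which the pilot's $\widehat\Lambda_0$ reaches $(b+\ell)/2$, with $\hat t=\infty$ if it never does. From the other subsample of the pair, compute
$$
\widehat E_\omega(t)=\prod_{u\le t}\{1+\mathrm i\omega\,d\widehat\Lambda_0(u)\},\qquad
\widehat\theta_j=\operatorname{Re}\int_{(0,\hat t\,]}\widehat E_{\omega_j}(t-)\,d\widehat\Lambda_1(t), \tag{2}
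$$
where $\mathrm i=\sqrt{-1}$. Send the numbers $\widehat\theta_j$ with $\omega_j\le\Omega$ from both pairs.

**Step 2 (at the central site).** Given weights $w_j$, form $\sum_jw_j\widehat\theta_je_j$ for each pair. This gives two independent curves $X_k$ and $X_k'$ for source $k$. Let $\bar X$ and $\bar X'$ be their averages over sources, and put
$$
Q=\frac1K\sum_{k=1}^K\langle X_k-\bar X,\;X_k'-\bar X'\rangle . \tag{3}
$$
Two sets of weights are used.

- Take $w_j=\chi(\omega_j/\Omega)$, where $\chi$ is a fixed smooth even function with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and to zero outside $[-1,1]$. Set $\widehat\phi=(\bar X+\bar X')/2$ and $\widehat D=\sqrt{\max(Q,0)}$.
- Take $w_j=e^{-A\omega_j^2/n}I(\omega_j\le\Omega)$, where $A=\max(8/\kappa^2,1/c_0)$. Set $\widehat D^\circ=\sqrt{\max(Q,0)}$.

Homogeneity is rejected for large values of $\widehat D$ or $\widehat D^\circ$. Each source sends $O(R)$ numbers and, after sorting its times, needs $O(nR)$ operations.

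**Remark 2.2** The product in (2) is the product integral that underlies the Kaplan–Meier estimator (Gill and Johansen 1990), with $-1$ replaced by $\mathrm i\omega$. It estimates $\exp\{\mathrm i\omega\Lambda_0(t)\}$ with a bias that arises only from depletion of the risk set. It therefore plays the role of a deconvolution kernel (Stefanski and Carroll 1990) and adjusts itself to the unknown censoring. Its squared modulus can be as large as $\exp(C\omega^2/n)$, which explains the cutoff of order $\sqrt{n\log K}$.

### 2.3 Theoretical properties

Fix an error level $\varepsilon\in(0,1/2)$. Positive constants $c$ and $C$ depend only on $a,b,\ell,L,\alpha,\varepsilon$ and $\chi$, and $\asymp$ denotes equality up to such constants.

**Theorem 2.1 (Upper bounds)** *Suppose that (A1) and (A2) hold and that $c_0$ is a sufficiently small constant. Then, for all $n\ge4$ and $K\ge2$:*

(i) $E\|\widehat\phi-\phi^{\rm av}\|^2\le C\{(nK)^{-1}+R^{-2\alpha}\}$.

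(ii) $E(\widehat D-D)^2\le C\{n^{-1}K^{-1/2}+R^{-2\alpha}\}$.

(iii) *There is a nonrandom $D^\circ\ge0$ such that $E(\widehat D^\circ-D^\circ)^2\le C\{n^{-1}K^{-1/2}+e^{-cn}\}$. It satisfies $D^\circ=0$ for homogeneous sources, and $D^\circ\ge cD$ under proportional deviations.*

To state optimality, we define three quantities over the model (A1)–(A2). In each, the procedures may use all raw data.

- $\mathcal E$ is the minimax root mean squared error, in $\|\cdot\|$, for estimating the curve of homogeneous sources.
- $\rho$ is the infimum of the numbers $d$ for which some test has size at most $\varepsilon$ over all homogeneous configurations and power at least $1-\varepsilon$ whenever $D\ge d$.
- $\rho^\circ$ is defined like $\rho$, with the same null hypothesis, but power is required only under proportional deviations.

**Theorem 2.2 (Lower bounds)** *Let $R'=\sqrt{n\log K}+\log K\cdot\log(1+\log K)$. For all $n\ge4$ and $K\ge2$,*
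$$
\mathcal E\ge c\{(nK)^{-1/2}+R'^{-\alpha}\},\qquad
\rho\ge c\{n^{-1/2}K^{-1/4}+R'^{-\alpha}\},\qquad
\rho^\circ\ge c\,n^{-1/2}K^{-1/4}.
$$
*These bounds hold already in a submodel in which every subject is censored at the same fixed time and each baseline hazard is smooth, lies in $[0.6,1.4]$, and is known up to one real parameter.*

**Theorem 2.3 (Minimax rates)** *In the model (A1)–(A2), if $2\le K\le\exp(n/\log^2n)$, then*
$$
\mathcal E\asymp\frac1{\sqrt{nK}}+\frac1{(n\log K)^{\alpha/2}},\qquad
\rho\asymp\frac1{\sqrt n\,K^{1/4}}+\frac1{(n\log K)^{\alpha/2}} .
$$
*If $2\le K\le e^{cn}$, then $\rho^\circ\asymp n^{-1/2}K^{-1/4}$. All three rates are attained by the one-round procedure of Sect. 2.2.*

The proofs are given in the Appendix.

**Remark 2.3** Consider the range of $K$ in the first statement of Theorem 2.3. For $\alpha=1$, both $\mathcal E$ and $\rho$ are of order $(n\log K)^{-1/2}$. For $\alpha>1$, the pooled estimation rate is attainable exactly when $K=O(n^{\alpha-1}\log^\alpha n)$. The Cox-model detection rate is attainable exactly when $K=O(n^{2\alpha-2}\log^{2\alpha}n)$. Beyond these points, further sources help only through $\log K$.

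**Remark 2.4** The logarithmic term is caused by the unknown baselines. If they were known, the stopped Nelson–Aalen estimator of $\Lambda_1^{(k)}$ would estimate $\phi^{(k)}$ with variance $O(1/n)$ and bias $O(e^{-cn})$. Lemma A.2 would then give the Cox-model rates for $K\le e^{cn}$. By Theorem 2.2, one unknown number per source is enough to destroy them.

**Remark 2.5** The lower bound compares two hazard ratios that oscillate in opposite phase. For $\alpha=1$ the oscillation has constant amplitude, so the likelihood cannot be linearized as in deconvolution. Lemma A.3 controls the full likelihood and so also excludes nonlinear methods that align the sources by means of the oscillation itself.

## 3 Discussion

With source-specific baselines, proportional hazards does more than shorten the description of an effect. Without it, the shape of the effect is resolved only on the scale $(n\log K)^{-1/2}$ over the range of Theorem 2.3. A large number of small sources is then no substitute for larger ones. Checking whether sources differ in the size of a common effect is much easier. It needs neither proportional hazards nor raw data, and it keeps the Cox-model rate.

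The upper bounds also hold when every group has at least $n$ subjects. They extend to any fixed number of covariate groups by comparing each group with the reference. We have not treated continuous or high-dimensional covariates.

Some other limitations remain. The procedure and its critical values use the constants in (A1) and (A2), and we have not studied adaptation or finite-sample calibration. The summaries avoid the release of records but carry no formal privacy guarantee. For $\exp(n/\log^2n)<K\le e^n$, the upper and lower bounds for $\mathcal E$ and $\rho$ differ by a factor of at most $C\log^\alpha n$. For still larger $K$ we have not determined the rates.

## Appendix

### A.1 Estimation within one source

We omit the source index and consider one pair of subsamples. Put
$$
b_+=b+(\ell-b)/4,\qquad \eta=\min(1/2,\alpha-1),\qquad C_1=8/\kappa^2 .
$$
For $\tau\in[b_+,\ell]$, let $\theta_j(\tau)=\int_0^\tau\cos(\omega_jx)r(x)\,dx$.

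The functions $e_j$ form an orthogonal basis of $L^2[0,\ell]$, with squared norms $2/(\ell\omega_j^2)$. Since $\phi(0)=0$ and $\cos(\omega_j\ell)=0$, integration by parts gives
$$
\phi(x\wedge\tau)=\sum_j\theta_j(\tau)e_j(x),\qquad 0\le x\le\ell .
$$
Let $\bar\phi_\tau$ be the sum of this series on the real line. It is the extension of $\phi(\cdot\wedge\tau)$ that is odd about $0$ and even about $\ell$. It is bounded by $L\ell$ and equals $\phi$ on $[0,b_+]$. For an even integrable kernel $\mathcal K$ with Fourier transform $\widehat{\mathcal K}$,
$$
\mathcal K*\bar\phi_\tau=\sum_j\widehat{\mathcal K}(\omega_j)\theta_j(\tau)e_j . \tag{4}
$$

**Lemma A.1** *There is $c_*>0$ with the following property. Let $\Omega\le c_*n$, and let $w_j\in[0,1]$ vanish for $\omega_j>\Omega$. Put $X=\sum_jw_j\widehat\theta_je_j$. Suppose that a nonrandom function $f$ satisfies $\|f\|\le C$ and*
$$
\Big\|\sum_jw_j\theta_j(\tau)e_j-f\Big\|\le\delta\quad\text{for all }\tau\in[b_+,\ell].
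$$
*Then*
$$
\|EX-f\|\le\delta+Ce^{-cn},\qquad
E\|X-f\|^2\le C\delta^2+\frac Cn\Big\{1+n^{-\eta}\max_jw_j^2e^{C_1\omega_j^2/n}\Big\}.
$$

*Proof.* We use the counting process martingales $M_z=N_z-\int Y_z\,d\Lambda_z$, whose predictable variations are $\int Y_z\,d\Lambda_z$ (Andersen et al. 1993).

*Exceptional events.* By (A1) and (A2), $P(T\ge t_k)\ge2\kappa$ in each group. By Hoeffding's inequality, outside an event of probability $Ce^{-cn}$, $J_0=J_1=1$ on $[0,t_k]$ in both subsamples.

On $[0,t_k]$, the pilot martingale $\int J_0\,dM_0/Y_0$ has jumps at most $1/(\kappa\bar n)$ and predictable variation at most $\ell/(\kappa\bar n)$. A martingale with jumps bounded by $u$ and predictable variation bounded by $v$ exceeds $x$ at some time with probability at most $\exp\{-x^2/(2ux+2v)\}$ (van de Geer 1995, Lemma 2.1). Hence, with probability at least $1-Ce^{-cn}$, the pilot satisfies
$$
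\sup_{t\le t_k}|\widehat\Lambda_0(t)-\Lambda_0(t)|\le(\ell-b)/5 .
$$
In that case $\hat t\le t_k$ and $\tau:=\Lambda_0(\hat t)\in[b_+,\ell]$. Call a pilot with these two properties *good*.

*A martingale representation.* Condition on a good pilot and work with the other subsample. The process $\widehat\Lambda_0$ has at most $\bar n$ jumps, each at most $1/(\kappa\bar n)$. Since $\bar n\ge n/8$, for every data set
$$
|\widehat E_\omega(t)|^2\le\exp\{\omega^2/(\kappa^2\bar n)\}\le e^{C_1\omega^2/n}. \tag{5}
$$
Put $V(t)=\widehat E_\omega(t)\exp\{-\mathrm i\omega\int_0^tJ_0\,d\Lambda_0\}$. The product rule gives
$$
dV(t)=\mathrm i\omega\,V(t-)J_0(t)\,dM_0(t)/Y_0(t).
$$
So $V$ is a bounded martingale with $V(0)=1$. Define
$$
\widetilde\theta_\omega=\int_{(0,\hat t\,]}e^{\mathrm i\omega\Lambda_0(t)}V(t-)\Big\{d\Lambda_1(t)+\frac{J_1(t)}{Y_1(t)}dM_1(t)\Big\}.
$$
When $J_0=J_1=1$ on $[0,t_k]$, we have $\operatorname{Re}\widetilde\theta_{\omega_j}=\widehat\theta_j$.

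Let $S_\omega(x)=\int_x^\tau e^{\mathrm i\omega y}r(y)\,dy$, so that $\operatorname{Re}S_{\omega_j}(0)=\theta_j(\tau)$. By (1) and Fubini's theorem,
$$
\widetilde\theta_\omega-S_\omega(0)=\int_{(0,\hat t\,]}S_\omega(\Lambda_0(t))\,dV(t)+\int_{(0,\hat t\,]}e^{\mathrm i\omega\Lambda_0(t)}V(t-)\frac{J_1(t)}{Y_1(t)}\,dM_1(t).
$$
Both terms have mean zero. Their predictable variations and (5) give
$$
E|\widetilde\theta_\omega-S_\omega(0)|^2\le\frac Cne^{C_1\omega^2/n}\Big\{1+\omega^2\int_0^\tau|S_\omega(x)|^2dx\Big\}.
$$
Thus $\widetilde X=\sum_jw_j(\operatorname{Re}\widetilde\theta_{\omega_j})e_j$ has conditional mean $\sum_jw_j\theta_j(\tau)e_j$. Bounding the norm on $[a,b]$ by the norm on $[0,\ell]$, its conditional variance is at most
$$
\frac Cn\sum_jw_j^2e^{C_1\omega_j^2/n}\Big\{\omega_j^{-2}+\int_0^\tau|S_{\omega_j}(x)|^2dx\Big\}. \tag{6}
$$

*Summing over frequencies.* The functions $e^{\mathrm i\omega_jy}$ are orthogonal on $[0,2\ell]$. Bessel's inequality for $g=rI_{[x,\tau]}$ gives $\sum_j|S_{\omega_j}(x)|^2\le C$. The terms of (6) with $\omega_j\le\sqrt n$ therefore contribute at most $C/n$.

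For the remaining terms we claim that
$$
\sum_{\omega_j>\sqrt n}|S_{\omega_j}(x)|^2\le Cn^{-\eta}. \tag{7}
$$
This is already proved if $\alpha=1$ or $2/\sqrt n>\ell$. Otherwise, for $0\le u\le2/\sqrt n$, Bessel's inequality and (A1) give
$$
\sum_j|S_{\omega_j}(x)|^2|e^{\mathrm i\omega_ju}-1|^2\le C\int|g(y-u)-g(y)|^2dy\le C\{u+u^{2\min(\alpha-1,1)}\}\le Cn^{-\eta}.
$$
The average of $|e^{\mathrm i\omega u}-1|^2$ over $u\in[0,2/\sqrt n]$ is at least one when $\omega\ge\sqrt n$. This proves (7). Since also $\sum_{\omega_j>\sqrt n}\omega_j^{-2}\le Cn^{-1/2}$, (6) is bounded by the second term in the stated mean square bound.

*Removing the exceptional events.* We always have $\widehat\Lambda_1\le1/\kappa$. By (5), $\|X\|^2\le Ce^{C_1\Omega^2/n}$ for every data set, and the same holds for $\widetilde X$ when the pilot is good. The event that the pilot is not good or that $X\ne\widetilde X$ has probability at most $Ce^{-c_1n}$ for some $c_1>0$. Choose $c_*^2=c_1/(2C_1)$. This event then contributes at most $Ce^{-cn}$ to the bias and to the mean squared error. ∎

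### A.2 Proof of Theorem 2.1

For $f_1,\dots,f_K\in L^2[a,b]$ with average $\bar f$, put $\mathcal D(f)=\{K^{-1}\sum_k\|f_k-\bar f\|^2\}^{1/2}$. This is a seminorm, and $\mathcal D(f)\le\max_k\|f_k\|$.

**Lemma A.2** *Let all $X_k$ and $X_k'$ be independent, with $EX_k=EX_k'=m_k$. Suppose that $E\|X_k-m_k\|^2$ and $E\|X_k'-m_k\|^2$ are at most $v$, and that $\|m_k-f_k\|\le\delta$. Then*
$$
E\|(\bar X+\bar X')/2-\bar f\|^2\le\delta^2+v/K,\qquad
E\big\{\sqrt{\max(Q,0)}-\mathcal D(f)\big\}^2\le2\delta^2+6v/\sqrt K .
$$

*Proof.* The first bound is the bias–variance decomposition.

For the second, let $\Pi$ be the $K\times K$ centering matrix. Write $\xi_k=X_k-m_k$, $\xi_k'=X_k'-m_k$ and $d=\mathcal D(m)$. Then
$$
K(Q-d^2)=\sum_k\langle(\Pi m)_k,\xi_k+\xi_k'\rangle+\sum_{k,l}\Pi_{kl}\langle\xi_k,\xi_l'\rangle .
$$
All summands are centered and uncorrelated, and $\sum_{k,l}\Pi_{kl}^2=K-1$. Hence $E(Q-d^2)^2\le(2vd^2+v^2)/K$.

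The quantity $\{\sqrt{\max(Q,0)}-d\}^2$ is at most $|Q-d^2|$, and also at most $(Q-d^2)^2/d^2$. Use the first bound if $d^2\le v/\sqrt K$, and the second otherwise. In both cases its expectation is at most $3v/\sqrt K$. Finally, $|d-\mathcal D(f)|\le\delta$. ∎

*Proof of (i) and (ii).* Take $c_0\le\min(1,c_*^2)$, so that $\Omega\le c_*n$. Let $\mathcal K$ be the Schwartz function with Fourier transform $\chi$. It integrates to one, and all its moments of positive order vanish.

For $x\in[a,b]$, let $T_x$ be the Taylor polynomial of $\phi$ at $x$ of degree $\lceil\alpha\rceil-1$. Then
$$
|\bar\phi_\tau(x+u)-T_x(x+u)|\le C|u|^\alpha\quad\text{for all real }u .
$$
For $|u|\le\min(a,b_+-b)$ this follows from (A1), and for larger $|u|$ from the boundedness of $\bar\phi_\tau$. Apply (4) to the kernel $\Omega\mathcal K(\Omega\,\cdot)$. It follows that Lemma A.1 holds with $f=\phi$ and $\delta=C\Omega^{-\alpha}$.

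Since $\Omega\le n$, we have $e^{-cn}\le C\Omega^{-\alpha}$. The bias of $X_k$ is therefore at most $C\Omega^{-\alpha}$. With $\zeta=C_1c_0$, its variance is at most
$$
C\{\Omega^{-2\alpha}+n^{-1}+n^{-1-\eta}K^{\zeta}\}.
$$
We claim that, for small $c_0$,
$$
n^{-1-\eta}K^\zeta\le C\{n^{-1}+\sqrt K\,\Omega^{-2\alpha}\}. \tag{8}
$$
If $\alpha=1$, take $\zeta\le1/4$ and use $\Omega^2\le n\log K$. If $\alpha>1$, take $\zeta(1+2\alpha/\eta)\le1/2$. Then either $K^\zeta\le n^\eta$, or
$$
K^\zeta\Omega^{2\alpha}\le K^\zeta n^{2\alpha}\le K^{\zeta(1+2\alpha/\eta)}\le\sqrt K .
$$
This proves (8). Now apply Lemma A.2 with $f_k=\phi^{(k)}$ and $v=C(n^{-1}+\sqrt K\,\Omega^{-2\alpha})$.

*Proof of (iii).* Let $\mathcal G$ be the centered normal density with variance $2A/n$. Define
$$
f_k=\mathcal G*(\phi^{(k)}I_{[0,b_+]}),\qquad D^\circ=\mathcal D(f).
$$
The function $\bar\phi_\tau$ is bounded and equals $\phi^{(k)}$ on $[0,b_+]$. Therefore $\|\mathcal G*\bar\phi_\tau-f_k\|\le Ce^{-cn}$.

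In the expansion (4) of $\mathcal G*\bar\phi_\tau$, Bessel's inequality shows that the terms with $\omega_j>\Omega$ have norm at most
$$
C\Omega^{-1}e^{-A\Omega^2/n}\le Cn^{-1/2}(K^{-1}+e^{-n}),
$$
because $Ac_0\ge1$. Also $w_j^2e^{C_1\omega_j^2/n}\le1$, because $A\ge C_1$. Lemma A.1 thus gives bias at most $C(n^{-1/2}K^{-1}+e^{-cn})$ and variance at most $C/n$. Lemma A.2 gives the stated bound.

Homogeneous sources have identical $f_k$, so $D^\circ=0$. Under proportional deviations, linearity gives $D^\circ=D\,\|f_1\|/\|\phi^{(1)}\|$. Here $\|\phi^{(1)}\|\le C$. Also $\|f_1\|\ge c$, since $\phi^{(1)}\ge a/(2L)$ on $[a/2,b_+]$ and the variance of $\mathcal G$ is bounded. ∎

### A.3 Proof of Theorem 2.2

**The submodel.** Put $d=\min(a,b-a)/20$, and censor every subject at $t^*=\ell+2d$. Fix a smooth nondecreasing function $B$ with $B(0)=0$, $B(t)=1$ for $t\ge a/2$, and $B'\le4/a$. The baselines are
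$$
\Lambda_{0,s}(t)=t+sB(t),\qquad|s|\le2d . \tag{9}
$$
Their hazards lie in $[0.6,1.4]$, and (A2) holds.

**A smoothing kernel.** Let $m\ge2$ be an integer and $H_m=\sum_{j\le m}1/j$. Let $\varrho$ be the convolution of the uniform densities on $[-d_j,d_j]$, $j=1,\dots,m$, where $d_j=d/(jH_m)$. It is supported in $[-d,d]$. This is a classical construction (Hörmander 1983, Sect. 1.3).

Convolving with the $j$th factor and differentiating multiplies the $L^1$ or $L^\infty$ norm by at most $1/d_j$. In either norm, therefore,
$$
\|(g*\varrho)^{(j)}\|\le\|g\|\,j!\,(H_m/d)^j,\qquad0\le j\le m. \tag{10}
$$

Fix a smooth probability density $\nu_0$ supported in $[-d,d]$. Fix also a smooth $h_0$ with values in $[0,1]$, supported in $[a+2d,b-2d]$ and equal to one on $[a+3d,b-3d]$. Put $\nu=\nu_0*\varrho$ and $h=h_0*\varrho$.

The density $\nu$ is supported in $[-2d,2d]$. The function $h$ is supported in $[a+d,b-d]$ and equals one on $[a+4d,b-4d]$. Its derivatives of any fixed order are bounded uniformly in $m$. Applying (10) to $\nu_0$ and $h_0'$ gives, for $1\le j\le m$,
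$$
\|\nu^{(j)}\|_1\le j!\,(H_m/d)^j,\qquad \|h^{(j)}\|_\infty\le C(j-1)!\,(H_m/d)^{j-1}. \tag{11}
$$

**The curves.** For $\omega\ge1$ and a phase $\vartheta$, let
$$
r_\vartheta(x)=1+\gamma h(x)\cos(\omega x+\vartheta),\qquad\phi_\vartheta(x)=\int_0^xr_\vartheta(y)\,dy,\qquad\gamma=c_2\,\omega^{1-\alpha}.
$$
For a small constant $c_2\le1/2$, these curves satisfy (A1). Integrating by parts twice gives
$$
\phi_0(x)-\phi_\pi(x)=2\gamma\{h(x)\sin(\omega x)/\omega+O(\omega^{-2})\},
$$
uniformly in $x$ and $m$. Once $\omega$ exceeds a constant, it follows that
$$
\|\phi_0-\phi_\pi\|\ge c\,\omega^{-\alpha}. \tag{12}
$$

Let $P_\vartheta$ be the density of the $2n$ observations of one source when its curve is $\phi_\vartheta$ and the parameter $s$ in (9) is drawn from $\nu$. Densities of single observations are taken with respect to Lebesgue measure on $(0,t^*)$ plus a unit mass at $t^*$.

**Lemma A.3** *There is a constant $C_2$ such that, if $0<\sigma\le d/(2H_m)$, then*
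$$
\|P_0-P_\pi\|_1\le14\Big(\frac m{\sigma\omega}\Big)^me^{C_2n\sigma^2}.
$$

*Proof.* For $t\le a/2$, both $h(\Lambda_{0,s}(t))$ and $h(t+s)$ vanish. For $t\ge a/2$, we have $\Lambda_{0,s}(t)=t+s$ and $B'(t)=0$. The two hazards are therefore
$$
\lambda_0(t)=1+sB'(t),\qquad\lambda_1(t)=1+sB'(t)+\gamma h(t+s)\cos(\omega t+u), \tag{13}
$$
where $u=\omega s+\vartheta$. Regard $s$ and $u$ in (13) as free parameters. Both hazards are at least $1/2$. Let $F(s,u)$ be the resulting joint density of the observations. Then
$$
P_\vartheta=\int\nu(s)F(s,\omega s+\vartheta)\,ds .
$$
We show that $F$ varies slowly in its first argument. The integral then averages out the second.

*Derivatives in $s$.* Fix $s$ and $u$. In (13), replace $s$ by $s+\zeta$, with $\zeta$ complex, and replace $h(t+s+\zeta)$ by its Taylor polynomial of degree $m$ in $\zeta$. Call the resulting functions $\lambda_z(t;\zeta)$. For $|\zeta|\le\sigma$, (11) gives
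$$
|\lambda_z(t;\zeta)-\lambda_z(t;0)|\le C\sigma+C\sigma\sum_{j=1}^m(\sigma H_m/d)^{j-1}\le C\sigma .
$$
For one subject in group $z$, put
$$
p_\zeta(t,\Delta)=\lambda_z(t;\zeta)^\Delta\exp\Big\{-\int_0^t\lambda_z(y;\zeta)\,dy\Big\}.
$$
This function is entire in $\zeta$. It integrates to one by the fundamental theorem of calculus, and $|p_\zeta/p_0-1|\le C\sigma$ for $|\zeta|\le\sigma$. Hence
$$
\Big(\int|p_\zeta|\Big)^2\le\int\frac{|p_\zeta|^2}{p_0}=1+\int\Big|\frac{p_\zeta}{p_0}-1\Big|^2p_0\le1+C\sigma^2 .
$$
The product over the $2n$ subjects thus has $L^1$ norm at most $e^{C_2n\sigma^2}$ on $|\zeta|\le\sigma$. Its derivatives of order $j\le m$ at $\zeta=0$ equal $\partial_s^jF(s,u)$. Cauchy's formula gives
$$
\|\partial_s^jF(s,u)\|_1\le j!\,\sigma^{-j}e^{C_2n\sigma^2},\qquad0\le j\le m .
$$
Put $G(s,u)=\nu(s)F(s,u)$. By (11), $\|\nu^{(j)}\|_1\le j!\,(2\sigma)^{-j}$. Leibniz's rule then yields, for every $u$,
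$$
\int\|\partial_s^mG(s,u)\|_1\,ds\le2\,m!\,\sigma^{-m}e^{C_2n\sigma^2}. \tag{14}
$$

*Averaging the phase.* For each data set, $G$ is smooth, compactly supported in $s$, and $2\pi$-periodic in $u$. Write $G(s,u)=\sum_{q\in\mathbb Z}G_q(s)e^{\mathrm iqu}$. Then
$$
P_\vartheta=\sum_{q\in\mathbb Z}e^{\mathrm iq\vartheta}\int G_q(s)e^{\mathrm iq\omega s}\,ds .
$$
The term $q=0$ does not depend on $\vartheta$. For $q\ne0$, integrate by parts $m$ times. Since $G_q(s)$ is the average of $G(s,u)e^{-\mathrm iqu}$ over $u$, the $q$th term has $L^1$ norm at most $(|q|\omega)^{-m}$ times the right side of (14). Finally, use $\sum_{q\ne0}|q|^{-m}\le\pi^2/3$, $m!\le m^m$ and $4\pi^2/3<14$. ∎

**The terms $R'^{-\alpha}$.** Choose
$$
m=\lceil\log K\rceil+m_0,\qquad\sigma=\min\Big\{\sqrt{\frac mn},\ \frac d{2H_m}\Big\},\qquad\omega=\frac{C_3m}{\sigma}.
$$
Here $C_3\ge e^{C_2+1}$ is large enough for (12), and $m_0$ is a positive integer with $14e^{-m_0}<1-2\varepsilon$. Then $\omega\asymp\sqrt{nm}+m\log m\asymp R'$. Lemma A.3 gives
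$$
K\|P_0-P_\pi\|_1\le14Ke^{-m}<1-2\varepsilon .
$$
Draw the baseline parameters of the $K$ sources independently from $\nu$. Any two assignments of $\phi_0$ and $\phi_\pi$ to the sources then give data distributions at total variation distance less than $(1-2\varepsilon)/2$.

For estimation, compare the assignment of $\phi_0$ to all sources with that of $\phi_\pi$ to all sources. By (12), Le Cam's two-point argument gives $\mathcal E\ge cR'^{-\alpha}$.

For testing, compare the first of these assignments with one that gives $\phi_\pi$ to $\lfloor K/2\rfloor$ sources and $\phi_0$ to the others. The latter has
$$
D^2\ge\tfrac29\|\phi_0-\phi_\pi\|^2 .
$$
No test can have both error probabilities at most $\varepsilon$, so $\rho\ge cR'^{-\alpha}$.

**The Cox-model terms.** These follow from the standard $\chi^2$ method (Ingster and Suslina 2003). Take $s=0$ in every source and use the curves $(1+y)x$ with $|y|\le1/4$. Let $\mathcal L_y$ be the likelihood ratio of one subject in group 1, relative to $y=0$. Direct integration gives
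$$
E_0(\mathcal L_y\mathcal L_{y'})=1+yy'g(y+y'),\qquad g(x)=\int_0^{t^*}e^{-(1+x)t}\,dt .
$$
Compare $y=0$ in all sources with $y=c(nK)^{-1/2}$ in all sources. The $\chi^2$ divergence is small for small $c$. Hence $\mathcal E\ge c(nK)^{-1/2}$.

For testing, arrange the sources in $\lfloor K/2\rfloor$ pairs. Independently in each pair, assign $(y,-y)$ or $(-y,y)$ with equal probabilities. A remaining source receives $0$. Every such configuration has proportional deviations and $D\ge cy$. One plus the $\chi^2$ divergence from the configuration with all values zero equals
$$
\Big[\tfrac12\{1+y^2g(2y)\}^n\{1+y^2g(-2y)\}^n+\tfrac12\{1-y^2g(0)\}^{2n}\Big]^{\lfloor K/2\rfloor}.
$$
Since $g(2y)+g(-2y)=2g(0)+O(y^2)$, the bracket is at most
$$
e^{Cny^4}\cosh\{2ny^2g(0)\}\le e^{Cn^2y^4}.
$$
Taking $y=cn^{-1/2}K^{-1/4}$ with small $c$ makes the total variation distance less than $1-2\varepsilon$. Thus $\rho\ge\rho^\circ\ge cn^{-1/2}K^{-1/4}$.

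Each sum in the theorem is at most twice its larger term, which completes the proof. ∎

### A.4 Proof of Theorem 2.3

Theorem 2.1(i) bounds $\mathcal E$ from above. Let $\delta^2$ be the bound in Theorem 2.1(ii), and reject homogeneity when $\widehat D>\delta/\sqrt\varepsilon$. By Markov's inequality, this test has size at most $\varepsilon$, and power at least $1-\varepsilon$ whenever $D\ge2\delta/\sqrt\varepsilon$. Hence
$$
\rho\le C(n^{-1/2}K^{-1/4}+R^{-\alpha}).
$$
The same argument with Theorem 2.1(iii) gives
$$
\rho^\circ\le C(n^{-1/2}K^{-1/4}+e^{-cn}).
$$
The last term is absorbed by the first when $K\le e^{c'n}$ for a sufficiently small constant $c'$.

If $\log K\le n/\log^2n$, then $R=\sqrt{n\log K}$ and $R'\asymp R$. The upper bounds therefore match those of Theorem 2.2. ∎
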